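\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hA}{\hat{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rsh}{R^{\mathrm{sh}}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Bounds for Numbers of Linear Regions\\
of Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Xiong gave lower and upper bounds for the maximal number of linear regions of a multi-layer ReLU graph convolutional network (GCN). We give a short, self-contained proof of both bounds for every graph and all admissible widths. The lower bound comes from keeping one point of each region and placing one new layer in front of the network. This needs only a row basis of the aggregation matrix and a single sawtooth function. As in the original construction, biases may depend on the node. We show that the lower bound is false in general if all nodes share their biases, and we give conditions under which it remains true.
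\end{abstract}

\section{Introduction}

A graph convolutional network \cite{KW} alternates between aggregating features over neighboring nodes and transforming the features at each node. With ReLU activation it computes a piecewise linear function, and the number of pieces is one measure of its expressivity. The main theorem of Chen, Wang and Xiong \cite[Section~4]{CWX} bounds the maximum of this number from both sides at any depth. This paper gives a simpler proof of that theorem. All comments on \cite{CWX} refer to its arXiv version of June 2022.

\paragraph{Folding and Aggregation}
Mont\'ufar et al.\ \cite{MPCB} obtain many regions in a fully connected network by folding a cube onto itself with a sawtooth function in each layer. In a GCN, the aggregation matrix $\hA$ distorts the cube between two folds, and it may be singular. The proof in \cite{CWX} therefore uses a positive eigenvector of $\hA$ to build an invariant box, fits a sawtooth to the degree of each node, and follows subboxes through the layers. We follow a finite set of points instead. A finite set can be scaled into the range of the sawtooth, and the next layer can undo the scaling. No set then has to be invariant, and the distortion plays no role.

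\paragraph{Two Conventions for the Bias}
Section~2 of \cite{CWX} introduces one bias per feature, shared by all nodes. The proof of the main theorem, in Appendix~B of \cite{CWX}, uses one bias per node and feature. We prove the theorem in full in the model of that proof. With shared biases the upper bound still holds, but the lower bound has a counterexample.

\paragraph{Contributions}
\begin{itemize}
\item We prove both multi-layer bounds (Theorem~\ref{thm:main}), with a sharper upper bound when $\hA$ is singular. The whole argument is Appendix~\ref{app:main}, together with the classical Lemma~\ref{lem:signs} for the upper bound, which we also prove.
\item We derive the one-layer formula of \cite{CWX} in a few lines and determine exactly the graphs for which it holds (Theorem~\ref{thm:one}).
\item For shared biases, we prove the lower bound under explicit conditions (Proposition~\ref{prop:shared}) and disprove it for a tree with five nodes (Proposition~\ref{prop:counter}).
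\end{itemize}

\section{Preliminary}

Let $G$ be a simple undirected graph with node set $[D]=\{1,\dots,D\}$ and adjacency matrix $A$. Let $M$ be the diagonal matrix of row sums of $I+A$, and put
\[
\hA=M^{-1/2}(I+A)M^{-1/2},\qquad D^*=\rank(\hA).
\]
A GCN of widths $(N_0,N_1,\dots,N_L)$ takes an input $X=X^{(0)}\in\R^{D\times N_0}$ and computes
\[
Z^{(l)}=\hA X^{(l-1)}W_l+B_l,\qquad X^{(l)}=\sigma(Z^{(l)}),\qquad l=1,\dots,L.
\]
Here $W_l\in\R^{N_{l-1}\times N_l}$, $B_l\in\R^{D\times N_l}$, and $\sigma(t)=\max\{t,0\}$ acts entrywise. We write $N=N_0$. The biases are \emph{shared} if, in each $B_l$, all rows are equal.

\begin{definition}[Linear Regions, as in \cite{CWX}]
Prescribe a strict sign for every entry of $Z^{(1)},\dots,Z^{(L)}$. If some input produces these signs, the set of all such inputs is a \emph{linear region}. We write $R(N,N_1,\dots,N_L)$ for the largest number of linear regions over all parameters, and $\Rsh(N,N_1,\dots,N_L)$ for the largest number with shared biases.
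\end{definition}

Fix a set $S$ of $D^*$ nodes whose rows form a basis of the row space of $\hA$. These rows are independent, and by symmetry the columns indexed by $S$ span the column space. This gives the only two facts about the graph that the main proof needs.
\begin{itemize}
\item[(F1)] The rows of $\hA X$ indexed by $S$ can be given arbitrary values by a choice of $X$.
\item[(F2)] For every $X$ there is a $P$, with zero rows outside $S$, such that $\hA P=\hA X$.
\end{itemize}

Put $\Phi(d,m)=\sum_{i=0}^{d}\binom{m}{i}$. The following count is classical; see \cite{Zas}.

\begin{lemma}\label{lem:signs}
Any $m$ affine functions on $\R^d$ realize at most $\Phi(d,m)$ vectors of strict signs. Equality holds for Lebesgue-almost every choice of their coefficients.
\end{lemma}

Complete proofs, including one of this lemma, are in the appendices.

\section{Linear Regions of One-Layer GCNs}

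The one-layer count depends on the following condition on $G$:
\begin{equation}\tag{H}\label{H}
\text{the distinct rows of $\hA$ are linearly independent.}
\end{equation}
It holds whenever $\hA$ is invertible. In \cite{CWX} it is asserted for all graphs, but Section~\ref{sec:examples} shows that it can fail.

\begin{theorem}\label{thm:one}
Consider a GCN of widths $(N,N')$ with shared biases, whose parameters are drawn from a distribution with a density.

(i) If \eqref{H} holds, then the maximal, almost sure and expected numbers of linear regions all equal $\Phi(N,N')^{D^*}$.

(ii) If \eqref{H} fails, then the number of linear regions almost surely exceeds $\Phi(N,N')^{D^*}$.
\end{theorem}

\noindent\textbf{Outline of the proof.}
By (F1), the nodes in $S$ apply the same fully connected layer to $D^*$ independent inputs, so their counts multiply. Under \eqref{H}, every other node repeats one of them. Otherwise some node contributes a new hyperplane.

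\section{Bounds for Multi-Layer GCNs}

We now state the main theorem. Its proof uses neither \eqref{H} nor Theorem~\ref{thm:one}.

\begin{theorem}\label{thm:main}
Let $G$ be any graph, let $L\ge1$, and let $N_l\ge N$ for all $l$. Then
\begin{align}
R(N,N_1,\dots,N_L)&\le R(N,N_1)\prod_{l=2}^{L}\ \sum_{i=0}^{ND^*}\binom{DN_l}{i},\label{eq:upper}\\
R(N,N_1,\dots,N_L)&\ge R(N,N_L)\prod_{l=1}^{L-1}\left\lfloor\frac{N_l}{N}\right\rfloor^{ND^*}.\label{eq:lower}
\end{align}
The bound \eqref{eq:upper} also holds with $\Rsh$ in place of $R$ on both sides.
\end{theorem}

\begin{remark}
In \cite{CWX} the sums in \eqref{eq:upper} run up to $ND\ge ND^*$, so \eqref{eq:upper} implies the upper bound stated there. The exponent in \eqref{eq:lower} is written there as $N\times\rank(A)$, and Section~3 of that paper identifies $\rank(A)$ with $D^*$.
\end{remark}

The upper bound follows by applying Lemma~\ref{lem:signs} once per layer. The lower bound follows by iterating one inequality.

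\begin{lemma}\label{lem:step}
If $L\ge2$ and $N_1\ge N$, then
\[
R(N,N_1,N_2,\dots,N_L)\ \ge\ \lfloor N_1/N\rfloor^{ND^*}\,R(N,N_2,\dots,N_L).
\]
\end{lemma}

\noindent\textbf{Outline of the proof.}
Keep one point from each region of the shorter network. By (F2), each point is described by $ND^*$ numbers, which we scale into $(0,1)$. A sawtooth gives each number $\lfloor N_1/N\rfloor$ preimages, and by (F1) every combination of preimages comes from an input. The signs in the new layer identify the combination, and the later signs identify the point.

\medskip
A small change to this argument covers many networks with shared biases. Let $\one$ denote an all-ones column vector.

\begin{proposition}\label{prop:shared}
Assume \eqref{H}, let $N_l\ge N$ for all $l$, and suppose that at least one of the following holds:

(a) $\hA u=\one$ for some vector $u$ with positive entries (for regular graphs, take $u=\one$);

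(b) $N_l\notin\{N,2N,3N\}$ for $1\le l<L$.

\noindent Then \eqref{eq:lower} holds with $\Rsh$ in place of $R$ on both sides.
\end{proposition}

\section{Expressivity of Deep and Shallow GCNs}

Since $D^*$ appears in both of our bounds, they have the same order even when $\hA$ is singular.

\begin{corollary}\label{cor:order}
Fix $G$, $N$ and $L$. If all $L$ layers have width $n\to\infty$, then $R(N,n,\dots,n)=\Theta(n^{LND^*})$.
\end{corollary}

For $L\ge2$ this network has $\Theta(n^2)$ parameters. A one-layer GCN with that many parameters has $O(n^{2ND^*})$ regions, which is of smaller order as soon as $L\ge3$.

\section{Examples}\label{sec:examples}

\paragraph{A Graph without Condition (H)}
For the path with five nodes, the rows of $\hA$ have different supports, while $(I+A)(1,-1,0,1,-1)^\top=0$. So \eqref{H} fails. By Theorem~\ref{thm:one}(ii), the one-layer formula $\Phi(N,N')^{D^*}$ fails too.

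\paragraph{Shared Biases in Two Layers}
The next example shows that $R$ cannot simply be replaced by $\Rsh$ in \eqref{eq:lower}, even for invertible $\hA$.

\begin{proposition}\label{prop:counter}
Let $G$ be the tree with edges $\{1,4\},\{2,4\},\{4,5\},\{3,5\}$. Then $\hA$ is invertible, and as $m\to\infty$,
\[
\Rsh(1,1,m)\le\tfrac{9}{10}m^5+O(m^4),\qquad\text{whereas}\qquad \Rsh(1,m)=(m+1)^5.
\]
\end{proposition}

\section{Related Work}

\paragraph{Fully Connected and Convolutional Networks}
Pascanu et al.\ \cite{PMB} compared deep and shallow networks by counting regions. The sawtooth we use, and the idea of absorbing its alternating sum into the next weight matrix, are due to Mont\'ufar et al.\ \cite{MPCB}. The layer-by-layer upper bound goes back to \cite{Raghu,Mon17}, and its refinement by rank appears in Serra et al.\ \cite{STR}. We claim no new idea in that half of the proof. Reversing the direction of a neuron in a sawtooth, which we do for Proposition~\ref{prop:shared}, also occurs in \cite{STR}. Xiong et al.\ \cite{Xiong} gave the analogue of Theorem~\ref{thm:main} for convolutional networks.

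\paragraph{Graph Networks}
Bodnar et al.\ \cite{Bodnar} obtained a product formula for one layer with invertible aggregation and no bias. Theorem~\ref{thm:one}(i) is its affine counterpart, which \cite{CWX} derives from the generalized Zaslavsky theorem of \cite{Xiong} and four further lemmas. Pham and Garg \cite{PG} later bounded the number of regions of general message passing networks using tropical geometry. We do not use their results and have not examined their proofs.

The argument closest to ours is that of \cite[Appendix~B]{CWX}. We dispense with its eigenvector lemma, its invariant box, its degree-dependent sawtooth functions and its appeal to the region-identification lemma of \cite{MPCB}. This also avoids a gap. That argument shows that $\hA$ maps the box \emph{into} itself, but it counts every subbox at every layer, as if the map were \emph{onto}. For the path with three nodes and $N=1$, the image fills only the fraction $|\det\hA|=1/12$ of the box.

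\section{Discussion}

The main proof uses only the symmetry and the rank of $\hA$, so Theorem~\ref{thm:main} holds for any symmetric aggregation matrix. For shared biases our results are partial. Propositions~\ref{prop:shared} and~\ref{prop:counter} do not classify the graphs and widths for which the lower bound holds. In particular, we do not know whether it holds for wide layers when \eqref{H} fails.

\begin{thebibliography}{99}
\bibitem{KW} T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.
\bibitem{CWX} H.~Chen, Y.~G. Wang and H.~Xiong. Lower and upper bounds for numbers of linear regions of graph convolutional networks. arXiv:2206.00228, 2022. Journal version: \emph{Neural Networks}, 168:394--404, 2023.
\bibitem{MPCB} G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio. On the number of linear regions of deep neural networks. In \emph{NeurIPS}, 2014.
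\bibitem{Zas} T.~Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. \emph{Memoirs of the AMS}, no.~154, 1975.
\bibitem{PMB} R.~Pascanu, G.~Mont\'ufar and Y.~Bengio. On the number of response regions of deep feed forward networks with piece-wise linear activations. arXiv:1312.6098, 2013.
\bibitem{Raghu} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli and J.~Sohl-Dickstein. On the expressive power of deep neural networks. In \emph{ICML}, 2017.
\bibitem{Mon17} G.~Mont\'ufar. Notes on the number of linear regions of deep neural networks. In \emph{SampTA}, 2017.
\bibitem{STR} T.~Serra, C.~Tjandraatmadja and S.~Ramalingam. Bounding and counting linear regions of deep neural networks. In \emph{ICML}, 2018.
\bibitem{Xiong} H.~Xiong, L.~Huang, M.~Yu, L.~Liu, F.~Zhu and L.~Shao. On the number of linear regions of convolutional neural networks. In \emph{ICML}, 2020.
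\bibitem{Bodnar} C.~Bodnar, F.~Frasca, Y.~G. Wang, N.~Otter, G.~Mont\'ufar, P.~Li\`o and M.~M. Bronstein. Weisfeiler and Lehman go topological: message passing simplicial networks. In \emph{ICML}, 2021.
\bibitem{PG} T.~A. Pham and V.~Garg. What do graph neural networks learn? Insights from tropical geometry. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix

\section{Proofs for One-Layer GCNs}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Both claims are clear if $m=0$ or $d=0$. We use induction on $m$, and call the functions $f_1,\dots,f_m$. A constant $f_m$ does not increase the count. Otherwise let $H=\{f_m=0\}$. Each sign cell of $f_1,\dots,f_{m-1}$ is open and convex, so $f_m$ takes both signs on it if it meets $H$, and exactly one sign if it does not. The count is therefore the sum of the counts of $f_1,\dots,f_{m-1}$ on $\R^d$ and on $H$. This is at most $\Phi(d,m-1)+\Phi(d-1,m-1)=\Phi(d,m)$.

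For fixed nonconstant $f_m$, restriction to $H$ is a surjective linear map on coefficients, so preimages of null sets are null. Hence both summands are maximal for almost every $(f_1,\dots,f_{m-1})$. The set of coefficients attaining $\Phi(d,m)$ is open, hence measurable, and Fubini's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $W$ be the weight and $b$ the common row of the bias. Let $q$ be the number of strict sign vectors of $y\mapsto yW+b$ on $\R^N$. By Lemma~\ref{lem:signs}, $q\le\Phi(N,N')$, with equality almost surely. By (F1), the neurons at the nodes of $S$ cut out exactly $q^{D^*}$ regions. Under \eqref{H}, every row of $\hA$ equals a row indexed by $S$, so these are the regions of the network. This proves (i).

If \eqref{H} fails, some row $a$ of $\hA$ differs from all rows $a_i$ with $i\in S$. A row of $\hA$ is determined by its support, so $a$ is proportional to none of them. Almost surely all columns $w_j$ of $W$ are nonzero, so that each pre-activation vanishes exactly on a hyperplane. The hyperplane $aXw_1+b_1=0$ is parallel to none of the hyperplanes $a_iXw_j+b_j=0$ with $i\in S$. It therefore splits one of the $q^{D^*}$ regions. Further hyperplanes cannot decrease the count, which proves (ii).
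\end{proof}

\section{Proofs for Multi-Layer GCNs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $p=\lfloor N_1/N\rfloor$ and
\[
s(t)=\sum_{k=0}^{p-1}c_k\,\sigma(t-k),\qquad (c_0,c_1,c_2,c_3,\dots)=(1,-2,2,-2,\dots).
\]
We have $s(0)=0$, and $s$ has slope $(-1)^k$ on $(k,k+1)$ for $0\le k<p$. So $s$ maps each of these intervals onto $(0,1)$.

\emph{The inputs.} Take a network $\mathcal M$ of widths $(N,N_2,\dots,N_L)$ with the maximal number of regions, and let $T$ contain one point of each region. Since $\mathcal M$ sees an input $P$ only through $\hA P$, by (F2) we may assume that every $P\in T$ has zero rows outside $S$. Choose $\eps>0$ with $|\eps P_{ij}|<\frac12$ for all $P\in T$ and all $i,j$. Let $C\in\R^{D\times N}$ have entries $\frac12$ in the rows of $S$ and $0$ elsewhere. For each $P\in T$ and each $\kappa\in\{0,\dots,p-1\}^{S\times[N]}$, (F1) gives an input $X=X(P,\kappa)$ with
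\begin{equation}\label{eq:inputs}
(\hA X)_{ij}\in(\kappa_{ij},\kappa_{ij}+1),\qquad s\bigl((\hA X)_{ij}\bigr)=(\eps P+C)_{ij}\qquad(i\in S,\ j\in[N]).
\end{equation}
Let $K$ exceed all entries of these finitely many matrices $\hA X$.

\emph{The network.} Index $pN$ features of the new first layer by the pairs $(j,k)$ with $j\in[N]$ and $0\le k<p$, and set
\[
Z^{(1)}_{i,(j,k)}=\begin{cases}(\hA X)_{ij}-k,& i\in S,\\ (\hA X)_{ij}-K,& i\notin S.\end{cases}
\]
Any spare feature gets weight $0$ and bias $1$. Let $V\in\R^{N_1\times N}$ have entries $V_{(j,k),j}=c_k$ and zeros elsewhere. At the input $X(P,\kappa)$ we have $X^{(1)}V=\eps P+C$: in the rows of $S$ this is \eqref{eq:inputs}, and in the other rows both sides vanish. Follow this layer by $\mathcal M$, with the parameters $(W,B)$ of its first layer replaced by
\begin{equation}\label{eq:second}
W_2=\eps^{-1}VW,\qquad B_2=B-\eps^{-1}\hA CW.
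\end{equation}

\emph{The count.} At $X(P,\kappa)$ we get $Z^{(2)}=\hA PW+B$. So layers $2,\dots,L$ have the pre-activations of $\mathcal M$ at $P$. These are nonzero, and their signs determine $P$. The entries of $Z^{(1)}$ are also nonzero, and their signs determine $\kappa$. Hence the $p^{ND^*}\cdot\#T$ inputs $X(P,\kappa)$ lie in distinct linear regions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying Lemma~\ref{lem:step} $L-1$ times gives \eqref{eq:lower}.

For \eqref{eq:upper}, fix any parameters. The first layer has at most $R(N,N_1)$ regions, and at most $\Rsh(N,N_1)$ if its bias is shared. Let $l\ge2$. On a region of the first $l-1$ layers, each of their ReLUs acts as zero or as the identity. So on this region the $DN_l$ entries of $Z^{(l)}$ agree with affine functions of $\hA X$, which lies in a space of dimension $ND^*$. By Lemma~\ref{lem:signs}, layer $l$ divides the region into at most $\Phi(ND^*,DN_l)$ regions. Multiplying over $l$ gives \eqref{eq:upper}.
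\end{proof}

\subsection{Proof of Corollary~\ref{cor:order}}

\begin{proof}
Theorem~\ref{thm:one} and Lemma~\ref{lem:signs} give $\Phi(N,n)^{D^*}\le R(N,n)\le\Phi(ND^*,Dn)$ for every graph. Hence each of the $L$ factors on the right of \eqref{eq:upper}, and of \eqref{eq:lower}, is $\Theta(n^{ND^*})$.
\end{proof}

\section{Proofs for Shared Biases}

\begin{proof}[Proof of Proposition~\ref{prop:shared}]
It suffices to prove Lemma~\ref{lem:step} for $\Rsh$ when (a) holds or $N_1\notin\{N,2N,3N\}$. We repeat its proof, starting from a network $\mathcal M$ that is optimal among those with shared biases.

Group the nodes into classes with equal rows of $\hA$. By \eqref{H}, $S$ contains exactly one node of each class. Nodes in a class also have equal columns, so averaging the rows of $P$ over each class does not change $\hA P$. In place of using (F2), we may thus take every $P\in T$ constant on classes. In case (a) we may do the same with $u$.

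Let $C$ be constant on classes with all entries in $(0,1)$; it is specified below. Take $\eps>0$ so small that $\eps P+C$ has all entries in $(0,1)$ for every $P\in T$, and choose the inputs by \eqref{eq:inputs}. Use the pre-activation $(\hA X)_{ij}-k$ at \emph{every} node, so that the first bias is shared. Since $\hA X$ is constant on classes, $Z^{(1)}$ has no zero entry at these inputs, and $X^{(1)}V=\eps P+C$ holds in all rows. It remains to make $B_2$ in \eqref{eq:second} shared.

In case (a), take $C=\delta u\one^\top$ with small $\delta>0$. Then $\hA C=\delta\one\one^\top$ has equal rows, and so does $B_2$.

In case (b), take all entries of $C$ equal to $\frac12$. We alter the construction so that $X^{(1)}V=\eps P$ at the chosen inputs, which allows $B_2=B$. If $N$ does not divide $N_1$, there is a spare feature with constant value $1$, and we fill its row of $V$ with $-\frac12$. Otherwise $p\ge4$, and for $t\ge0$,
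\[
s(t)-\tfrac12=\sigma(t+\tfrac32)-2\sigma(t-1)+2\sigma(2-t)-2\sigma(3-t)+\sum_{k=4}^{p-1}c_k\,\sigma(t-k).
\]
This follows from $\sigma(-x)=\sigma(x)-x$. We use these $p$ neurons, with $t=(\hA X)_{ij}$, and keep $V$. Their pre-activations are nonzero at the chosen inputs. Their signs still determine $\kappa$, because the thresholds $1,\dots,p-1$ are unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $u\in\R^5$ put $y=\hA u$ and $v=M^{-1/2}u$. Then
\begin{gather*}
\sqrt2\,y_1=v_1+v_4,\qquad \sqrt2\,y_2=v_2+v_4,\qquad \sqrt2\,y_3=v_3+v_5,\\
2y_4=v_1+v_2+v_4+v_5,\qquad \sqrt3\,y_5=v_3+v_4+v_5,
\end{gather*}
and therefore
\begin{equation}\label{eq:tree}
2y_4+\sqrt3\,y_5-\sqrt2\,(y_1+y_2+y_3)=v_5.
\end{equation}
If $y=0$, then $v_5,v_3,v_4,v_1,v_2$ vanish in turn. So $\hA$ is invertible, and Theorem~\ref{thm:one} gives $\Rsh(1,m)=(m+1)^5$.

Now take any network of widths $(1,1,m)$ with shared biases, and let $u=X^{(1)}$. Then $u$, $v$ and $y$ are nonnegative. Since $2+\sqrt3<3\sqrt2$, equation \eqref{eq:tree} rules out
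\begin{equation}\label{eq:order}
\min\{y_1,y_2,y_3\}>\max\{y_4,y_5\}.
\end{equation}
The second layer has pre-activations $w_jy_i+b_j$ with $i\in[5]$ and $j\in[m]$. The points $-b_j/w_j$ with $w_j\ne0$ cut $\R$ into at most $m+1$ open intervals, which we label $0,1,\dots$ from left to right. The strict signs of the second layer are determined by the labels of the intervals containing $y_1,\dots,y_5$. Exactly $3!\,2!\binom{m+1}{5}$ tuples in $\{0,\dots,m\}^5$ have distinct entries with the three largest in positions $1,2,3$. None of them occurs, since each implies \eqref{eq:order}.

So at most $(m+1)^5-12\binom{m+1}{5}$ regions have all five first-layer neurons active. For each of the other $31$ first-layer sign vectors, $u$ lies in a fixed subspace of dimension at most $4$, and Lemma~\ref{lem:signs} allows at most $\Phi(4,5m)$ regions. In total,
\[
\Rsh(1,1,m)\le(m+1)^5-12\binom{m+1}{5}+31\,\Phi(4,5m)=\tfrac{9}{10}m^5+O(m^4).\qedhere
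\]
\end{proof}

\end{document}
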